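\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zs}{\mathbb{Z}^{*}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tfin}{\mathcal{T}_{\mathrm{fin}}}
\newcommand{\Frag}{\mathcal{F}}
\newcommand{\Unb}{\mathsf{U}}
\newcommand{\lv}{\mathrm{lv}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\up}{\varphi_{\uparrow}}
\newcommand{\dn}{\varphi_{\downarrow}}

\title{Closing the Array Property Fragment under Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Threshold Quantifiers over Linear Integer Arithmetic}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A model checker that feeds interpolants back into its solver needs a logic that is decidable and closed under Boolean operations and interpolation. Hoenicke and Schindler showed that the array property fragment fails the last requirement, and left open what should replace it.

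We answer this question for integer arrays with linear arithmetic, without adding symbols or changing the semantics. We define the \emph{threshold fragment}, which extends array properties by quantified variables that act as one-sided bounds. It is decidable, closed under Boolean operations, and has computable interpolants. It is also the least choice: every extension of the array property fragment that quantifies only over integers and is closed under Boolean operations, renaming and interpolation expresses all threshold formulas. Over eventually constant arrays, the fragment expresses exactly those $\exists\forall$ array formulas whose negation is equivalent to an $\exists\forall$ array formula.
\end{abstract}

\section{Introduction}

Many software model checkers obtain candidate invariants as Craig interpolants of infeasible program paths~\cite{HJMM04,McM06,Rue26}. A candidate then appears, both positively and negated, in an inductiveness check, and it may become part of the next interpolation problem. For this loop to be effective, all formulas must stay within one decidable fragment.

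For programs with arrays, the natural starting point is the array property fragment of Bradley, Manna and Sipma~\cite{BMS06}, which expresses properties such as sortedness. Its decision procedure can be made to produce interpolants~\cite{BKRW11}. However, Hoenicke and Schindler~\cite{HS19} proved that the interpolants cannot always be chosen within the alternation-free fragment, even with the function $\mathsf{diff}$ that repairs the quantifier-free case~\cite{BGR12}. They concluded that a larger fragment is required, and observed that the known candidates do not qualify. The $\exists\forall$ version of the fragment lacks negation. The almost uninterpreted fragment~\cite{GdM09} is undecidable, and its finite version lacks conjunction.

Positive results have since been obtained for other array languages. Ghilardi et al.\ treat arrays with a maximal-difference function and with length~\cite{GGK21,GGKN22}. Raya and Ringeissen treat pointwise specifications over unordered indices, using iterated $\mathsf{diff}$ functions or cardinality constraints~\cite{RR26}. None of these languages contains the array property fragment. Nor does a decidable repair exist for general reasons. Ten Cate and Comer~\cite{tCC25} showed, under natural closure assumptions, that the least extension with interpolation is decidable in the case of the guarded fragment, but is all of first-order logic in the case of the two-variable fragment.

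In this paper, we determine the least such extension of the array property fragment, for arrays from integers to integers with linear arithmetic. We call it the \emph{threshold fragment}. It is a syntactically defined set of formulas of the original theory, closed under Boolean operations, and we prove the following.
\begin{itemize}
\item Satisfiability of threshold formulas is decidable (Theorem~\ref{thm:dec}).
\item Every interpolation problem in the threshold fragment has a computable interpolant in the threshold fragment (Theorem~\ref{thm:int}).
\item Every extension of the array property fragment that quantifies only over integers and is closed under Boolean operations, renaming and interpolation expresses all threshold formulas (Theorem~\ref{thm:min}).
\item Over eventually constant arrays, any two inconsistent $\exists\forall$ array formulas have an interpolant $I$ such that both $I$ and $\lnot I$ are equivalent to $\exists\forall$ array formulas (Theorem~\ref{thm:fin}).
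\end{itemize}

The proofs build on several known ideas. Models are constructed by the projection argument of~\cite{BMS06}. Interpolants are read off a protocol in which two players compare numbers; such protocols were related to monotone formulas and propositional interpolation by Kraj\'{\i}\v{c}ek~\cite{Kra98}. Lemma~\ref{lem:clique} is a version for nested sequences of the elimination of Ramsey quantifiers in Presburger arithmetic~\cite{SS82,BGLZ24}. Number variables restricted to one-sided bounds also occur in asymptotic monadic second-order logic~\cite{BCC14}.

\section{Notation and Basic Definitions}

The theory $\T$ has two sorts. Integers range over $\Z$, and arrays range over all functions $\Z\to\Z$, as in~\cite{HS19}. The interpreted symbols are select $a[i]$, store $a\langle i\lhd v\rangle$, and those of \emph{Presburger arithmetic}: numerals, $+$, $-$, $\le$, and the predicates $m\mid\cdot$ for numerals $m\ge1$. We use that Presburger arithmetic has effective quantifier elimination. The uninterpreted symbols are integer constants and array constants, so a model is an assignment to these. Free variables are treated like constants.

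An \emph{array property} is a formula $\forall\bar j.\ \varphi_I(\bar j)\to\varphi_V(\bar j)$. The \emph{index guard} $\varphi_I$ is built with $\land$ and $\lor$ from ground literals and atoms $j\le\ell$, $\ell\le j$ and $j\le j'$, where $\ell$ is a ground term. An equality in a guard abbreviates two inequalities. The \emph{value constraint} $\varphi_V$ is quantifier-free. It contains $\bar j$ only in reads $a[j]$ of ground array terms, and these reads do not occur below a select or a store. The \emph{array property fragment} (APF) is the closure of array properties and ground formulas under Boolean operations. An \emph{$\exists\forall$ array formula} has the form $\exists\bar z.\,\alpha$, with integer variables $\bar z$ and $\alpha$ in APF.

An \emph{interpolation problem} is a pair $(A,B)$ with $A\land B$ unsatisfiable. A constant is \emph{shared} if it occurs in both formulas, and \emph{local} otherwise. An \emph{interpolant} is a formula $I$ over the shared constants such that $A$ implies $I$ and $B$ implies $\lnot I$. A \emph{fragment} is a set of formulas. It is \emph{closed under interpolation} if it contains an interpolant for each of its interpolation problems.

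\section{The Threshold Fragment}

We reserve a set of integer variables, called \emph{threshold variables}. A \emph{basic formula} is an array property, possibly without index variables, with two additional liberties.
\begin{enumerate}
\item The value constraint may contain quantifiers over further integer variables. These variables must not occur below a select or a store.
\item Threshold variables may occur freely as summands, with integer coefficients, in the inequalities of the value constraint and in the bounds $\ell$ of the guard. They must not occur below a select or a store.
\end{enumerate}
By quantifier elimination, a basic formula is equivalent to an APF formula when its threshold variables are read as constants.

Write every inequality as $0\le\ell$, and use only the connectives $\land,\lor,\lnot$. The \emph{sign} of an occurrence of a threshold variable is the sign of its coefficient, reversed once for each enclosing negation. A formula is \emph{unate} if, for each threshold variable, all free occurrences have the same sign. A unate formula is monotone or antitone in each of its free threshold variables.

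\begin{definition}
\emph{Threshold formulas} are generated by the following rules.
\begin{enumerate}
\item A unate basic formula is a threshold formula.
\item A Boolean combination of threshold formulas is a threshold formula.
\item If $\varphi$ is a threshold formula, $t$ is a threshold variable, and $\exists t.\,\varphi$ is unate, then $\exists t.\,\varphi$ is a threshold formula.
\end{enumerate}
The \emph{threshold fragment} consists of the threshold formulas without free threshold variables.
\end{definition}

We write $\forall t$ for $\lnot\exists t\lnot$. In the third rule, the variable $t$ itself may have both signs in $\varphi$. The fragment contains APF, and it is closed under Boolean operations and renaming of constants. Without the unateness conditions it would contain Presburger arithmetic with an uninterpreted unary predicate, which is undecidable~\cite{Hal91}.

\begin{example}\label{ex:hs}
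The counterexample of~\cite{HS19} is
\[
A:\ \forall i.\ a[i]<b[k],\qquad\qquad B:\ \forall j.\ b[j]\le a[l].
\]
It has the threshold interpolant $\exists t.\ (\forall i.\ a[i]<t)\land(\exists j.\ t\le b[j])$. Another threshold formula is $\forall t.\,\exists j.\ t\le a[j]$, which states that $a$ is unbounded.
\end{example}

The purpose of unateness is to control negation. In the third rule, $\varphi$ is a Boolean combination of unate threshold formulas. By passing to disjunctive normal form, $\exists t.\,\varphi$ becomes a disjunction of formulas $\exists t.\ \up(t)\land\dn(t)$. Here $\up$ and $\dn$ are conjunctions of these subformulas and their negations, $\up$ is upward closed in $t$, and $\dn$ is downward closed in $t$. Two such sets of integers are disjoint exactly if one of them is empty or a cut separates them. Hence the negation of $\exists t.\ \up(t)\land\dn(t)$ is equivalent to
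\begin{equation}\label{eq:neg}
\bigl(\forall t.\,\lnot\up(t)\bigr)\ \lor\ \bigl(\forall t.\,\lnot\dn(-t)\bigr)\ \lor\ \bigl(\exists t.\ \lnot\up(t)\land\lnot\dn(t+1)\bigr).
\end{equation}
Both universal quantifiers in~\eqref{eq:neg} are applied to downward closed conditions.

\section{Satisfiability in the Threshold Fragment}

Since threshold formulas can force arrays to be unbounded, a finite set of indices does not suffice to describe a model. We use infinite trees of indices instead, and describe each tree by one tuple of nonstandard integers.

\subsection{Limit Formulas}

Let $\Unb t.\,\varphi$ mean that $\varphi$ holds for arbitrarily large $t$. A \emph{limit formula} has the form $Q_1z_1\dots Q_kz_k.\,\alpha$, where each $Q_i$ is $\exists$ or $\Unb$, the $z_i$ are integer variables, and the \emph{matrix} $\alpha$ is in APF.

\begin{lemma}\label{lem:limit}
Every threshold formula can be effectively translated into an equivalent limit formula.
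\end{lemma}
\begin{proof}
Limit formulas are closed under $\exists$ and $\Unb$ and, by prenexing, under $\land$ and $\lor$. We translate a formula and its negation by simultaneous induction. The only case that is not immediate is $\lnot\exists t.\,\varphi$. It follows from~\eqref{eq:neg}, because $\forall t$ and $\Unb t$ agree on downward closed conditions.\qed
\end{proof}

We normalise the matrix by the usual preprocessing steps. Ground array equalities are moved out of array properties by case distinction and are then written as array properties. Negated array properties yield new existential variables. Reads of store terms are removed by case distinction, where the guard $j\ne\ell$ is written $j\le\ell-1\lor\ell+1\le j$. Finally, the bounds in guards, the ground reads and their indices are named by new existential variables, and $a[z]=z'$ is written $\forall j.\ j=z\to a[j]=z'$. All new variables are appended to the prefix. The matrix then has the \emph{normal form}
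\[
\alpha\ =\ \forall j_1,\dots,j_q.\ \psi(\bar c,\bar z,\bar j,\bar a[\bar j]),
\]
where $\bar c$ are the integer constants, $\bar a$ are the array constants, and we may assume $k,q\ge1$. The formula $\psi(\bar c,\bar z,\bar j,\bar w)$ is a Presburger formula. It contains $\bar j$ only in atoms $j\le j'$, $j\le z_i$ and $z_i\le j$, each under an odd number of negations. Therefore, if $\pi$ is a non-decreasing partial map that is defined on $\bar j$ and fixes $\bar z$, then
\begin{equation}\label{eq:mono}
\psi(\bar c,\bar z,\pi(\bar j),\bar w)\quad\text{implies}\quad\psi(\bar c,\bar z,\bar j,\bar w).
\end{equation}

\subsection{Levels}

Fix $n\ge0$ and a non-principal ultrafilter on $\N$. ``For almost all $\nu\in\N^n$'' means ``for almost all $\nu_1$, \dots, for almost all $\nu_n$''. This defines an ultrafilter on $\N^n$. Let $\Zs$ be the corresponding ultrapower of $\Z$. Arrays extend to $\Zs$ in the usual way, and so does every set $S\subseteq\Z^k$; we write $S^*$ for its extension.

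Let $Z_i$ be the subgroup of elements represented by functions of $\nu_1,\dots,\nu_i$. Then $\Z=Z_0\subsetneq\dots\subsetneq Z_n=\Zs$, since the function $\nu_i$ is not in $Z_{i-1}$. Each $Z_i$ is convex. Indeed, let $0\le x\le y$ with $y\in Z_i$. For almost all $\nu_1,\dots,\nu_i$, the value of $x$ lies in a finite set for almost all continuations, and so it is the same for almost all of them.

The \emph{level} $\lv(x)$ is the least $i$ with $x\in Z_i$. The \emph{type} of $x$ is its level, together with its sign if the level is positive. If $\lv(x)>\lv(y)$, then $x+y$ has the type of $x$. Let $\ZZ$ be the structure on $\Zs$ with the symbols of Presburger arithmetic and predicates for $Z_0,\dots,Z_{n-1}$. Quantifier elimination for groups of this kind goes back to~\cite{Wei81}. We include the short proof for our case.

\begin{lemma}\label{lem:qe}
The structure $\ZZ$ has effective quantifier elimination, uniformly in $n$. In particular, its theory is decidable.
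\end{lemma}
\begin{proof}
Consider $\exists x$ applied to a conjunction of literals. By convexity, $y\in Z_i$ is equivalent to $my\in Z_i$ for $m\ne0$. So we can scale the literals and substitute, as in Presburger arithmetic, until $x$ has coefficient $\pm1$ everywhere. After a case distinction on residues, the only divisibility condition on $x$ is one congruence $x\equiv b\pmod m$.

Every other literal containing $x$ is a positive Boolean combination of half-lines. The upper half-lines with base $y$ are the \emph{ordinary} one $x\ge y$, the \emph{weak} one $x\ge y\lor x-y\in Z_i$, and the \emph{strict} one $x\ge y\land x-y\notin Z_i$. The last two have \emph{index} $i$. Lower half-lines are symmetric. It suffices to treat a conjunction of half-lines and the congruence. The upper half-lines form a chain under inclusion, and so do the lower ones. Hence the conjunction is solvable exactly if each pair of an upper and a lower half-line has a common element satisfying the congruence.

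Let $y$ and $y'$ be the bases of the upper and the lower half-line. If both are ordinary, the condition is a Presburger formula. Otherwise one of them is invariant under adding $\pm1$, and the congruence can be ignored. Let $i$ be the largest index in the pair. If $y'-y\notin Z_i$, the half-lines meet exactly if $y<y'$, in which case both contain $\lfloor(y+y')/2\rfloor$. If $y'-y\in Z_i$, they meet exactly if neither is strict of index $i$.\qed
\end{proof}

\subsection{Sparse Trees}

A \emph{tree} is a non-empty prefix-closed subset of $\N^{\le n}$ in which every node of depth less than $n$ has infinitely many children. For each $x\in\Zs$, fix a representative that depends only on the first $\lv(x)$ coordinates. Then the integer $x(\mu)$ is defined for every node $\mu$ of depth at least $\lv(x)$.

Let $X\subseteq\Zs$ be finite with $0\in X$, let $L\subseteq\N^n$ contain almost all $\nu$, and let $K\ge1$. An \emph{$(X,L,K)$-sparse tree} is a tree with all leaves in $L$, together with an enumeration of its nodes that lists parents before children and satisfies the following. If $\mu$ has depth $i\ge1$ and $x\in X$ has level $i$, then
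\begin{equation}\label{eq:sparse}
\sgn(x)\cdot x(\mu)\ >\ K\,(1+|y(\mu')|)
\end{equation}
for all $y\in X$ and all earlier nodes $\mu'$ at which $y$ is defined.

Such trees exist. Call a leaf \emph{good} if it is in $L$. Call a node of depth $i-1$ good if, for every $N$, almost all of its children $\mu$ are good and satisfy $\sgn(x)\,x(\mu)>N$ for all $x\in X$ of level $i$. By convexity, such an $|x|$ has no upper bound in $Z_{i-1}$. Downward induction therefore shows that almost all nodes of each depth are good, and so the root is good. Now choose good nodes one at a time, returning to every chosen inner node infinitely often to add a child that satisfies~\eqref{eq:sparse}.

A statement holds \emph{in all sufficiently sparse trees} if it holds in all $(X,L,K)$-sparse trees for some $X,L,K$. Finitely many such statements can be combined. By \L o\'s's theorem, a true statement about finitely many elements of $\Zs$ that does not use the predicates $Z_i$ holds at all leaves of all sufficiently sparse trees.

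Consider a prefix $\bar Q\bar z$ with exactly $n$ quantifiers $\Unb$. A value of $\bar z$ in $(\Zs)^k$ is \emph{admissible} if the variable of the $i$-th $\Unb$ is positive of level $i$, and every existential variable preceded by exactly $i$ quantifiers $\Unb$ has level at most $i$.

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item[(a)] Let $\bar x$ be admissible. In all sufficiently sparse trees, $\bar Q\bar z.\ \bar z\in S$ holds for the set $S$ of values of $\bar x$ at the leaves.
\item[(b)] For every $S\subseteq\Z^k$, the statement $\bar Q\bar z.\ \bar z\in S$ holds if and only if $S^*$ contains an admissible tuple.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A node of depth $i$ determines all variables before the $(i+1)$-th $\Unb$. By~\eqref{eq:sparse}, the variable of that quantifier takes arbitrarily large values on its children.

(b) The ``if'' direction follows from (a). Conversely, given $\nu\in\N^n$, choose witnesses from left to right. Take a value of at least $\nu_i$ at the $i$-th $\Unb$, and let each choice depend only on the coordinates of $\nu$ used so far. The resulting functions represent an admissible tuple in $S^*$.\qed
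\end{proof}

\begin{lemma}\label{lem:clique}
From a Presburger formula $\Psi(s_0,\dots,s_q)$, where the $s_i$ are tuples of equal length, one can compute a formula $\Psi^\infty(s)$ of $\ZZ$ with the following property. For every tuple $s$ over $\Zs$, in all sufficiently sparse trees,
\[
\Psi^\infty(s)\quad\text{iff}\quad\Psi\bigl(s(\nu^0),\dots,s(\nu^q)\bigr)\text{ for all leaves }\nu^0,\dots,\nu^q.
\]
\end{lemma}
\begin{proof}
Assume that $\Psi$ is quantifier-free. The \emph{shape} of $\nu^0,\dots,\nu^q$ is the isomorphism type of the finite tree of their prefixes, with the leaves labelled by $0,\dots,q$ and the nodes ordered by the enumeration. There are finitely many possible shapes, namely the labelled trees with an order that puts parents first. All of them occur in every sparse tree, because the nodes can be picked in the required order among infinitely many children. It therefore suffices to compute, for each shape and each atom of $\Psi$, a condition on $s$ that gives the truth value of the atom. Then $\Psi^\infty$ is a conjunction over all shapes.

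For a divisibility atom, choose $L$ so that $s$ has the same residues at all leaves as in $\Zs$. Now consider an atom $0\le b+f_0(s_0)+\dots+f_q(s_q)$ with linear forms $f_i$. Put $g(s)$ into $X$ for every sum $g$ of some of the $f_i$. Choose $L$ so that $g(s)(\nu)=g(s(\nu))$ for all these $g$, and take $K\ge q+|b|+1$.

Place $f_i$ on the leaf $\nu^i$, adding forms that lie on the same node. We move the forms upwards and maintain two invariants. A form $g$ on a node $\mu$ satisfies $\lv(g(s))\le\mathrm{depth}(\mu)$, and the right side of the atom equals $b$ plus the sum of all values $g(s)(\mu)$. Let $\mu$ be the latest node that carries a form, and let $g$ be this form.
\begin{itemize}
\item If $\mu$ is the root, the atom is equivalent to $0\le b+g(s)$.
\item If $\lv(g(s))=\mathrm{depth}(\mu)>0$, then by~\eqref{eq:sparse} the value $g(s)(\mu)$ outweighs all other summands together. The atom is equivalent to $0<g(s)$.
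\item Otherwise, move $g$ to the parent of $\mu$, add it to any form already there, and repeat.
\end{itemize}
This process terminates. It consults only the shape and conditions on $s$ that are expressible in $\ZZ$.\qed
\end{proof}

\subsection{The Decision Procedure}

Let $A$ be a limit formula in normal form, with matrix $\alpha$. A \emph{table} is a tuple $s=(\bar c,\bar p,\bar v)$. The \emph{positions} $\bar p$ have a fixed length and contain a value of $\bar z$ in designated places. Each $v_i$ is a tuple of proposed values of the arrays $\bar a$ at $p_i$. The pairs $(p_i,v_i)$ are the \emph{entries} of the table. A set of tables over $\Z$ is \emph{consistent for $A$} if the following hold.
\begin{enumerate}
\item Any two entries with the same position have the same values.
\item For $\bar c,\bar z$ from any table of the set, and entries $(j_1,w_1),\dots,(j_q,w_q)$ from any tables of the set, $\psi(\bar c,\bar z,\bar j,\bar w)$ holds.
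\end{enumerate}
This says that all $(q+1)$-tuples of tables satisfy a certain Presburger formula. Let $\Con_A(s)$ be the formula obtained from it by Lemma~\ref{lem:clique}. The next lemma holds for every $n$.

\begin{lemma}\label{lem:table}
\begin{enumerate}
\item[(a)] Suppose that $\Con_A(\bar c,\bar p,\bar v)$ holds and $\bar c$ has level $0$. In a sufficiently sparse tree, let $D$ be the set of positions at the leaves, and let $\pi:\Z\to D$ be non-decreasing and the identity on $D$. Define $\bar a[j]$ as the values proposed at $\pi(j)$. Then $\bar z(\nu)$ satisfies $\alpha$ for every leaf $\nu$.
\item[(b)] Fix a model. Let $\bar p$ and $\bar p^\circ$ be tuples of positions in $\Zs$ with the same designated part $\bar z$, which satisfies $\alpha$ in the ultrapower. Suppose that $p_i$ and $p_i^\circ$ have the same type, and that $p_i\le p_j$ implies $p_i^\circ\le p_j^\circ$, for all $i,j$. Then $\Con_A(\bar c,\bar p,\bar a[\bar p^\circ])$ holds.
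\end{enumerate}
\end{lemma}
\begin{proof}
(a) A suitable $\pi$ exists: map $j$ to the largest element of $D$ not above $j$, or to $\min D$ if there is none. The tables at the leaves are consistent. By the first condition the arrays are well defined. By the second, $\psi(\bar c,\bar z(\nu),\pi(\bar j),\bar a[\bar j])$ holds for all $\bar j$. Now apply~\eqref{eq:mono}.

(b) We claim that in a sufficiently sparse tree, for all leaves $\nu$ and $\nu'$,
\[
p_i(\nu)\le p_j(\nu')\quad\text{implies}\quad p_i^\circ(\nu)\le p_j^\circ(\nu').
\]
Let $\mu$ and $\mu'$ be the prefixes of $\nu$ and $\nu'$ of length $\lv(p_i)$ and $\lv(p_j)$. If $\mu=\mu'$, the two inequalities are equivalent to $p_i\le p_j$ and $p_i^\circ\le p_j^\circ$. Otherwise, by~\eqref{eq:sparse}, each inequality is decided by the sign of the element that belongs to the later node. This sign is the same in both.

So $p_i(\nu)\mapsto p_i^\circ(\nu)$ is a well-defined non-decreasing partial map $\pi$, and it fixes all $\bar z(\nu)$. The values proposed at a position $j$ are $\bar a[\pi(j)]$, which gives the first consistency condition. Each $\bar z(\nu)$ satisfies $\alpha$, so $\psi(\bar c,\bar z(\nu),\pi(\bar j),\bar a[\pi(\bar j)])$ holds. The second condition follows by~\eqref{eq:mono}.\qed
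\end{proof}

\begin{theorem}\label{thm:dec}
Satisfiability in $\T$ is decidable for limit formulas, and hence for the threshold fragment.
\end{theorem}
\begin{proof}
Let $A$ be in normal form with $n$ quantifiers $\Unb$, and use tables with $\bar p=\bar z$. We claim that $A$ is satisfiable if and only if $\Con_A(\bar c,\bar z,\bar v)$ holds for some $\bar c$ of level $0$, some admissible $\bar z$ and some $\bar v$. The ``only if'' direction follows from Lemma~\ref{lem:adm}(b) and Lemma~\ref{lem:table}(b) with $\bar p^\circ=\bar p$. The ``if'' direction follows from Lemma~\ref{lem:table}(a) and Lemma~\ref{lem:adm}(a). The condition is a sentence of $\ZZ$, so it is decidable by Lemma~\ref{lem:qe}.\qed
\end{proof}

\section{Interpolation in the Threshold Fragment}

We begin with an example that shows how thresholds replace local constants.

\begin{example}
Consider the interpolation problem
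\begin{align*}
A&:\ \forall i.\ a[i]<b[k]\lor a'[i]<b'[k],\\
B&:\ \forall j.\ b[j]\le a[l]\land b'[j]\le a'[l].
\end{align*}
The contradiction rests on two comparisons, each between a number known to $A$ and a number known to $B$. One threshold for each comparison gives the interpolant
\[
\exists t.\ (\exists j.\ t\le b[j])\land\Bigl(\exists t'.\ (\exists j.\ t'\le b'[j])\land(\forall i.\ a[i]<t\lor a'[i]<t')\Bigr).
\]
It is weaker than $\exists k.\,A$, since the two thresholds may be reached at different indices. It still contradicts $B$, which forces $t\le a[l]$ and $t'\le a'[l]$.
\end{example}

The general pattern is a game between a set $R$ of \emph{rows} and a set $C$ of \emph{columns}. Let $f_1,\dots,f_d:R\to\Z$, let $g_1,\dots,g_d:C\to\Z$, and let $W\subseteq\{0,1\}^d$. The \emph{outcome} of $\rho\in R$ and $\gamma\in C$ is the word whose $l$-th letter is $1$ exactly if $f_l(\rho)\le g_l(\gamma)$. The row \emph{beats} the column if the outcome is in $W$.

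For $\sigma\in\{0,1\}^d$ and integers $t_1,\dots,t_d$, let $R_\sigma\subseteq R$ and $C_\sigma\subseteq C$ be defined by the following conditions for $l=1,\dots,d$:
\[
\begin{array}{c@{\qquad}c@{\qquad}c}
 & \rho\in R_\sigma & \gamma\in C_\sigma\\[2pt]
\sigma_l=1: & f_l(\rho)\le t_l & t_l\le g_l(\gamma)\\
\sigma_l=0: & t_l\le f_l(\rho) & g_l(\gamma)<t_l
\end{array}
\]
Every pair in $R_\sigma\times C_\sigma$ has the outcome $\sigma$. For words $\sigma$ of length at most $d$, define
\begin{equation}\label{eq:game}
I_\sigma\ :=\ \begin{cases}
\exists t_{|\sigma|+1}.\ I_{\sigma0}\land I_{\sigma1}&\text{if }|\sigma|<d,\\
R_\sigma\ne\emptyset&\text{if }|\sigma|=d\text{ and }\sigma\in W,\\
C_\sigma=\emptyset&\text{if }|\sigma|=d\text{ and }\sigma\notin W.
\end{cases}
\end{equation}
Let $\varepsilon$ be the empty word.

\begin{lemma}\label{lem:game}
If some row beats all columns, then $I_\varepsilon$ is true. If some column is beaten by no row, then $I_\varepsilon$ is false.
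\end{lemma}
\begin{proof}
Let $\rho$ beat all columns, and always choose $t_l=f_l(\rho)$. Then $\rho\in R_\sigma$ for every $\sigma$. Hence $C_\sigma$ is empty for $\sigma\notin W$, and all leaves of $I_\varepsilon$ are true.

Let $\gamma$ be beaten by no row, and suppose that $I_\varepsilon$ is true. Descend by taking a witness $t_l$ and choosing $\sigma_l=1$ exactly if $t_l\le g_l(\gamma)$. We reach a true leaf $I_\sigma$ with $\gamma\in C_\sigma$. So $\sigma\in W$, and $R_\sigma$ contains a row. This row beats $\gamma$, a contradiction.\qed
\end{proof}

We would like the rows to be witnesses for $A$ and the columns to be witnesses for $B$. However, witnesses may satisfy arithmetic constraints such as $z_2=z_1+1$, which are not allowed on quantified indices. We therefore split each position in two. Arithmetic is applied to $z_i$, while the arrays are read at a position $u_i$ that is subject only to order constraints.

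\begin{theorem}\label{thm:int}
For every interpolation problem $(A,B)$ of limit formulas over $\T$, one can compute an interpolant in the threshold fragment. In particular, the threshold fragment is closed under interpolation.
\end{theorem}
\begin{proof}
Quantify the local integer constants existentially and bring both formulas into normal form. Let $\bar c$ and $\bar a$ be the shared constants and arrays. Let $\bar z$ and $\bar z'$ be the prefix variables of $A$ and $B$. Let $n_A$ be the number of quantifiers $\Unb$ in $A$, and $n$ their number in both formulas together. Admissibility refers to the prefix of $A$ followed by the prefix of $B$. It is a condition on $\bar z$ together with a condition on $\bar z'$.

\medskip\noindent\emph{Eliminating the local arrays.}
Use tables with positions $(\bar z,\bar z')$. Let $\bar v$ and $\bar v'$ be the proposed values of the shared arrays at $\bar z$ and $\bar z'$. Put $r=(\bar c,\bar z,\bar v)$ and $r'=(\bar z',\bar v')$. In $\Con_A$, quantify the proposed values of the local arrays of $A$ existentially. By Lemma~\ref{lem:qe}, the result is equivalent to a quantifier-free formula $G_A(r,r')$ of $\ZZ$. Define $G_B(r,r')$ in the same way. Then
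\begin{equation}\label{eq:excl}
G_A\land G_B\text{ is false whenever $\bar c$ has level $0$ and $\bar z,\bar z'$ are admissible.}
\end{equation}
Otherwise, apply Lemma~\ref{lem:table}(a) to $A$ and to $B$, with the same tree and the same $\pi$. Both applications define the same shared arrays, and both matrices hold at every leaf. By Lemma~\ref{lem:adm}(a), this gives a model of $A\land B$.

\medskip\noindent\emph{The game.}
Every atom of $G_A$ is a divisibility atom or can be written as $f(r)\le g(r')$ or $f(r)-g(r')\in Z_i$, with affine forms $f$ and $g$. Let $F$ consist of these forms $f$ and of all $\pm z_i$ and $\pm u_i$, where $\bar u$ is a new tuple of the same length as $\bar z$. Let $F'$ consist of the forms $g$ and of all $\pm z_i'$ and $\pm u_i'$.

Fix an interpretation of $\bar c$ and $\bar a$. A \emph{row} is a pair $(\bar z,\bar u)$ of tuples over $\Zs$, for which we set $\bar v:=\bar a[\bar u]$, such that
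\begin{itemize}
\item $\bar z$ is admissible, and each $u_i$ has the type of $z_i$;
\item $z_i\le z_j$ implies $u_i\le u_j$;
\item every form in $F$ has level at most $n_A$.
\end{itemize}
A \emph{column} $(\bar z',\bar u')$ is defined likewise, except that every form in $F'$ must have level $0$ or level greater than $n_A$. Write $\langle\bar x,\bar y\rangle$ for the matrix that records whether $x_i<y_j$, $x_i=y_j$ or $x_i>y_j$. We let a row beat a column if
\begin{equation}\label{eq:beats}
\langle\bar u,\bar z'\rangle\ne\langle\bar u,\bar u'\rangle\quad\lor\quad\bigl(\langle\bar z,\bar z'\rangle=\langle\bar u,\bar z'\rangle\ \land\ G_A(r,r')\bigr).
\end{equation}

Suppose that $A$ holds for some interpretation of its local arrays. The construction in Lemma~\ref{lem:adm}(b) gives an admissible $\bar z$ that satisfies the matrix of $A$ and depends only on $\nu_1,\dots,\nu_{n_A}$. So $(\bar z,\bar z)$ is a row. It beats every column. Indeed, if the first disjunct of~\eqref{eq:beats} is false, then Lemma~\ref{lem:table}(b) applies to $\bar p=(\bar z,\bar z')$ and $\bar p^\circ=(\bar z,\bar u')$, and it yields $G_A$.

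Suppose instead that $B$ holds for some interpretation of its local arrays. The same construction, with the coordinates $\nu_{n_A+1},\dots,\nu_n$, gives an admissible $\bar z'$ that satisfies the matrix of $B$. A function of these coordinates that lies in $Z_{n_A}$ is constant almost everywhere, as one sees by fixing suitable $\nu_1,\dots,\nu_{n_A}$. So $(\bar z',\bar z')$ is a column. No row beats it. The first disjunct of~\eqref{eq:beats} is false. If $\langle\bar z,\bar z'\rangle=\langle\bar u,\bar z'\rangle$, then Lemma~\ref{lem:table}(b), with $\bar p^\circ=(\bar u,\bar z')$, yields $G_B$. Hence $G_A$ is false by~\eqref{eq:excl}.

\medskip\noindent\emph{Reduction to comparisons of integers.}
The \emph{kind} of a row consists of the types of the forms in $F$, the order relations among the $z_i$, and the residues of the components of $r$ modulo a common multiple of the moduli in $G_A$. Kinds of columns are defined likewise. We list the finitely many kinds whose types obey the conditions above, whether or not they are realised.

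Fix a row kind $\kappa$ and a column kind $\kappa'$. They determine all divisibility atoms of $G_A$. Let $f\in F$ and $g\in F'$. If one of them has positive level, then their levels differ, so the kinds determine the level and the sign of $f-g$. If both have level $0$, then $f-g\in Z_i$ is true, and $f\le g$ compares two ordinary integers. Thus, on rows and columns of these kinds, \eqref{eq:beats} is a computable Boolean function of such comparisons. This function does not depend on the interpretation of $\bar c$ and $\bar a$. Let $I_{\kappa,\kappa'}$ be the statement $I_\varepsilon$ of~\eqref{eq:game} for this game, and let
\[
I\ :=\ \bigvee_\kappa\ \bigwedge_{\kappa'}\ I_{\kappa,\kappa'}.
\]
If $A$ holds and $\kappa$ is the kind of the winning row, then by Lemma~\ref{lem:game} all $I_{\kappa,\kappa'}$ with this $\kappa$ are true. If $B$ holds and $\kappa'$ is the kind of the unbeaten column, then all $I_{\kappa,\kappa'}$ with this $\kappa'$ are false. So $A$ implies $I$, and $B$ implies $\lnot I$.

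\medskip\noindent\emph{Writing $I$ as a threshold formula.}
A leaf $R_\sigma\ne\emptyset$ of $I_{\kappa,\kappa'}$ states that there are $\bar z,\bar u$ in $\Zs$ for which the forms in $F$ have the types prescribed by $\kappa$ and a conjunction $\theta$ holds. The conjuncts of $\theta$ are the order relations and residues prescribed by $\kappa$, the atom $u_i\le u_j$ whenever $\kappa$ prescribes $z_i\le z_j$, and the $d$ inequalities that define $R_\sigma$.

Take new threshold variables $M_0,\dots,M_n$ and $N_1,\dots,N_n$. Let $\omega$ be the conjunction of one condition for each $f\in F$. If $\kappa$ prescribes level $0$, the condition is $-M_0\le f\le M_0$. If $\kappa$ prescribes level $i\ge1$ and sign $\pm$, it is $N_i\le\pm f\le M_i$. By convexity, the types are as prescribed exactly if $\omega$ holds for some $M_i\in Z_i$ and some positive $N_i$ of level $i$. So by Lemma~\ref{lem:adm}(b), the leaf is equivalent to the following statement about the ordinary integers:
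\[
\exists M_0\ \Unb N_1\ \exists M_1\ \dots\ \Unb N_n\ \exists M_n.\ \exists\bar u.\ \exists\bar z.\ \theta\land\omega.
\]
The formula after $\Unb N_i$ is downward closed in $N_i$, so we may replace $\Unb N_i$ by $\forall N_i$.

The conjuncts of $\theta\land\omega$ that contain $\bar u$ outside of reads compare some $u_i$ with some $u_j$, or compare $\pm u_i$ with a threshold variable. They form an index guard. The other conjuncts, with $\exists\bar z$ in front, form a Presburger formula in $\bar c$, $\bar a[\bar u]$ and the threshold variables. Hence $\exists\bar u.\,\exists\bar z.\ \theta\land\omega$ is the negation of a basic formula. The statement $C_\sigma\ne\emptyset$ is treated in the same way.

Within a leaf, each $M_i$ and each $N_i$ occurs with only one sign. In both sorts of leaves, $R_\sigma\ne\emptyset$ and $C_\sigma=\emptyset$, the variable $t_l$ is positive if $\sigma_l=1$ and negative if $\sigma_l=0$. The free threshold variables of an inner formula $I_\sigma$ are among $t_1,\dots,t_{|\sigma|}$, and all leaves below it agree on the first $|\sigma|$ letters. So every $I_\sigma$ is unate. Thus $I$ is in the threshold fragment, and its only constants are $\bar c$ and $\bar a$.\qed
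\end{proof}

\section{Minimality of the Threshold Fragment}

Interpolants are not unique, so one might expect different choices to lead to incomparable extensions of APF. The next theorem shows that all choices with integer quantifiers generate the whole threshold fragment. For instance, they all make it possible to say that an array is unbounded.

\begin{theorem}\label{thm:min}
Let $\Frag$ be a fragment of $\T$ whose formulas quantify only over integers. Suppose that $\Frag$ contains APF and is closed under Boolean operations, injective renaming of constants, and interpolation. Then every threshold formula is equivalent to a formula of $\Frag$.
\end{theorem}
\begin{proof}
Call a property of models \emph{expressible} if a formula of $\Frag$ defines it. Call it \emph{projective} if it arises from an expressible property by existential quantification of integer and array constants. Projective properties are closed under $\land$, $\lor$ and $\exists$. Two disjoint projective properties are separated by an expressible one: give the quantified constants distinct fresh names and interpolate. In particular, a property is expressible if it and its complement are projective. For example, if $\delta(t)$ is expressible, then so are $\delta(-t)$ and $\delta(t+1)$.

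We show by induction that threshold formulas are expressible, reading free threshold variables as constants. Basic formulas and Boolean combinations are immediate. A formula $\exists t.\,\varphi$ is projective. By~\eqref{eq:neg}, its negation is projective once we prove the following claim.

\smallskip
\emph{If $\delta(t)$ is expressible and downward closed in $t$, then $\forall t.\,\delta(t)$ is projective.}
\smallskip

In every model, at most one $t$ satisfies $\delta(t)\land\lnot\delta(t+1)$. So for a fresh array $e$, the projective properties
\[
\exists t.\ \delta(t)\land\lnot\delta(t+1)\land e[t]=0
\qquad\text{and}\qquad
\exists t.\ \delta(t)\land\lnot\delta(t+1)\land e[t]\ne0
\]
are disjoint. Let $J(e)\in\Frag$ be true on the first and false on the second. We show that $\forall t.\,\delta(t)$ is equivalent to the projective property
\begin{equation}\label{eq:baire}
\exists h,e,e'.\ \ \delta(h)\ \land\ \bigl(\forall j.\ h\le j\to(e[j]=0\leftrightarrow e'[j]\ne0)\bigr)\ \land\ \bigl(J(e)\leftrightarrow J(e')\bigr).
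\end{equation}

Suppose that~\eqref{eq:baire} holds and $\delta$ fails somewhere. Then there is a largest $t$ with $\delta(t)$, and $t\ge h$. Exactly one of $e[t]$ and $e'[t]$ is zero. So exactly one of $J(e)$ and $J(e')$ is true, a contradiction.

Conversely, suppose that $\delta$ holds everywhere. We use the category argument by which one shows that non-principal ultrafilters are not Borel. Keep all constants except $e$ fixed. Since $J$ quantifies only over integers, the set of $e\in\{0,1\}^\Z$ with $J(e)$ is Borel. By the Baire category theorem, this set or its complement is not meagre; call it $E$. A non-meagre Borel set is comeagre in some non-empty basic open set $O$~\cite[Section~8]{Kec95}. Choose $h$ above the finitely many positions prescribed by $O$. Flipping all bits at positions $j\ge h$ is a homeomorphism $e\mapsto e'$ of $O$. Two comeagre subsets of $O$ intersect, so there is an $e$ with $e\in E$ and $e'\in E$. These $h,e,e'$ satisfy~\eqref{eq:baire}.\qed
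\end{proof}

The restriction on quantifiers was used only to make $J$ Borel. The theorem therefore also applies to logics with multiplication, counting, or any other constructs that define Borel sets of models.

\section{Eventually Constant Arrays}

Let $\Tfin$ be the variant of $\T$ in which every array is constant on $(-\infty,-h]$ and on $[h,\infty)$ for some $h$. This covers arrays of finite length padded with a default value. The models used in~\cite{HS19} are of this form, so APF also lacks interpolation over $\Tfin$. Here the quantifier $\Unb$ can be eliminated.

\begin{lemma}\label{lem:fin}
Over $\Tfin$, every limit formula can be effectively translated into an equivalent $\exists\forall$ array formula.
\end{lemma}
\begin{proof}
It suffices to remove an innermost $\Unb$. Consider $\Unb t.\,\exists\bar z.\,\alpha$, where $\alpha=\forall\bar j.\,\psi$ is in normal form and the outer variables are read as constants. Let $\beta(h)$ state that $h\ge1$, that all integer constants and array values lie in $[-h,h]$, and that all arrays are constant on $(-\infty,-h]$ and on $[h,\infty)$. This is an APF formula, and every model of $\Tfin$ satisfies it for some $h$.

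Consider families of subsets of some $\Z^l$, indexed by a model and a number $h$ with $\beta(h)$. Call a family \emph{simple} if there are a finite set $H$ of linear forms and numbers $m,K$ such that every member is a Boolean combination of congruences modulo $m$ and inequalities $f\le b$ with $f\in H$ and $|b|\le Kh$. By quantifier elimination, a family is simple if its members are Boolean combinations of instances of finitely many fixed Presburger formulas, with parameters bounded by a fixed multiple of $h$. Suitable $H,m,K$ can be computed.

Let $\pi_h(j)=\max(-h,\min(j,h))$. The set of $(t,\bar z)$ satisfying $\alpha$ is the intersection, over all $\bar p\in[-h,h]^q$, of the sets defined by
\[
\forall\bar j.\ \pi_h(\bar j)=\bar p\ \to\ \psi(\bar c,t,\bar z,\bar j,\bar a[\bar p]).
\]
These are instances of one Presburger formula with parameters $h,\bar c,\bar p,\bar a[\bar p]$. So the intersections form a simple family. Each member is a union of cells, where a cell prescribes the residues and at most two bounds for each form in $H$. The projections of the cells to $t$ are again instances of finitely many Presburger formulas with bounded parameters. Hence the sets $\{t\mid\exists\bar z.\,\alpha\}$ form a simple family, say with constant $K$.

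Such a set is periodic above $Kh$. It therefore has arbitrarily large elements exactly if it has an element above $Kh$. So $\Unb t.\,\exists\bar z.\,\alpha$ is equivalent to $\exists h,t,\bar z.\ \beta(h)\land t>Kh\land\alpha$.\qed
\end{proof}

\begin{theorem}\label{thm:fin}
The following hold over $\Tfin$.
\begin{enumerate}
\item[(a)] The threshold fragment is decidable and closed under interpolation.
\item[(b)] For every interpolation problem of $\exists\forall$ array formulas, one can compute an interpolant $I$ together with $\exists\forall$ array formulas equivalent to $I$ and to $\lnot I$.
\item[(c)] A property is definable in the threshold fragment if and only if it and its complement are definable by $\exists\forall$ array formulas.
\item[(d)] Every fragment that contains APF and is closed under interpolation expresses all threshold formulas.
\end{enumerate}
\end{theorem}
\begin{proof}
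Given a limit formula, conjoin the array properties stating that its arrays are constant on $(-\infty,-h]$ and on $[h,\infty)$, for a fresh constant $h$. This reduces satisfiability over $\Tfin$ to satisfiability over $\T$. Doing so for $A$ and $B$ with different fresh constants reduces interpolation over $\Tfin$ to Theorem~\ref{thm:int}. This proves (a). Applying Lemmas~\ref{lem:limit} and~\ref{lem:fin} to the threshold interpolant and its negation proves (b).

The same lemmas give the ``only if'' direction of (c). For the converse, any interpolant between a property and its complement defines that property. For (d), let a threshold formula and its negation be equivalent to $\exists\bar z.\,\alpha$ and $\exists\bar z'.\,\alpha'$. Read $\bar z$ and $\bar z'$ as distinct fresh constants. Then $(\alpha,\alpha')$ is an interpolation problem in APF, and each of its interpolants is equivalent to the threshold formula.\qed
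\end{proof}

\begin{remark}
Part (b) fails over $\T$, already for Example~\ref{ex:hs}. Let $a[j]=\lceil j/2\rceil$ and $b[j]=\lfloor j/2\rfloor+1$. As in~\cite{HS19}, composing both arrays with $j\mapsto\min(j,N)$ gives a model of $\exists k.\,A$ for even $N$ and of $\exists l.\,B$ for odd $N$. By~\eqref{eq:mono}, an $\exists\forall$ array formula that holds for $a,b$ also holds for these compositions when $N$ is large. So whichever of $I$ and $\lnot I$ holds for $a,b$ is not equivalent to an $\exists\forall$ array formula.
\end{remark}

\section{Conclusion}

For integer arrays with linear arithmetic, threshold quantifiers are exactly what the array property fragment lacks for interpolation. Adding them gives a decidable fragment of the unchanged theory that is closed under Boolean operations and interpolation. Every extension with integer quantifiers that has these closure properties and allows renaming expresses them. A model checker can thus reuse its interpolants in later queries indefinitely without leaving a decidable logic. For eventually constant arrays, all its satisfiability queries can even be translated into the $\exists\forall$ fragment of~\cite{BMS06}.

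We have not optimised the procedures. The interpolant of Theorem~\ref{thm:int} enumerates all kinds and all outcomes, and it would be useful to extract a smaller one from a refutation proof. The construction also relies on the fact that a linear atom splits into a comparison between one number from each side. This fails for nonlinear element theories such as real arithmetic, where we do not know whether an analogue of the threshold fragment exists.

\end{document}
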